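# Exact Conic Programs for Model-Free Bounds on Piecewise Affine Pay-Offs: A Two-Date Formulation and a Four-Date Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller reduced model-free price bounds on one asset to an infinite-dimensional linear program, which he solves on a mesh. We ask when the mesh can be removed, in the sense that a finite conic program, with the quotes entering its objective linearly, returns the bound exactly. For a bounded price and continuous piecewise affine pay-offs, a second-order cone program always exists if and only if there are at most two dates. With four dates, we construct a portfolio of forward-starting calls with affine strikes, hedged with vanilla calls, for which no semidefinite program of any size is exact. Five dates suffice if only proportional strikes and vanilla calls are allowed. The semidefinite question for three dates remains open. When the number of dates is part of the input, evaluating the bound to high precision and checking the consistency of quotes are both PSPACE-hard.

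**Keywords.** Model-free bounds, super-replication, forward-starting options, spectrahedral shadows.

**AMS subject classifications.** 91G20, 90C22, 14P10, 68Q17.

## 1. Introduction

This paper studies how far the method of Miller [17] can be improved. That method encodes iterated concave envelopes in one minimization problem and passes a discretization of it to a standard solver. For pay-offs with finitely many kinks, one might hope that a better formulation would remove the discretization error. We show that this is possible for two dates and can be impossible for four.

Fix $C=[0,L]$ and $x_0\in(0,L)$. A *model* is the law of a $C$-valued martingale $X_0=x_0,X_1,\dots,X_n$, and $\mathcal Q$ is the set of models. A *market* consists of continuous piecewise affine pay-offs $f:C^n\to\mathbb R$ and $g:C^n\to\mathbb R^p$. Given quotes $c\in\mathbb R^p$ for $g$, the model-free bound is

$$\overline p(c):=\sup\{\mathbb E^{\mathbb Q}f:\ \mathbb Q\in\mathcal Q,\ \mathbb E^{\mathbb Q}g=c\},\qquad \sup\emptyset=-\infty. \tag{1}$$

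An *exact semidefinite program* for the market consists of affine maps $v,\lambda,A$ on a finite-dimensional space, with $A(z)$ a symmetric matrix, such that

$$\overline p(c)=\inf\{v(z)+\lambda(z)\cdot c:\ A(z)\succeq0\}\qquad\text{for all }c\in\mathbb R^p. \tag{2}$$

Here $v$ is cash and $\lambda$ is the static hedge. The size and the real coefficients of the program are unrestricted. It is a *linear program* if $A$ is diagonal. It is a *second-order cone program* if $A$ is block diagonal with blocks of order at most two; every second-order cone can be represented this way [3]. Miller's mesh program has the form of the right side of (2), since quotes enter it as additive constants which can be moved to the objective.

A *forward-starting call* pays $(X_k-\kappa X_{k-1}-K)^+$. It is *vanilla* if $\kappa=0$ and *proportional* if $K=0$. Portfolios are finite and may also contain cash and linear positions. They fit the framework of [17] with memory $d=1$.

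Our main results are the following theorems.

**Theorem 1.**

1. *Every market with $n$ dates has an exact linear program if and only if $n=1$.*
2. *Every market with $n$ dates has an exact second-order cone program if and only if $n\le2$.*
3. *For each $n\ge4$, some market has no exact semidefinite program.*

*In the counterexamples, $g$ consists of vanilla calls and $f$ is a portfolio of forward-starting calls. For $n\ge5$, part 3 holds with only vanilla and proportional calls in $f$.*

**Theorem 2.** *Let $C=[0,4]$ and $x_0=1$, allow only vanilla and proportional calls, and let $n$ be part of the input. The following problems are PSPACE-hard, even if all strikes, positions and quotes are ratios of integers bounded by a polynomial in $n$:*

1. *computing the bound for a portfolio, with no quotes, to within $2^{-n^2}$;*
2. *deciding whether given quotes, at most four per date, are matched by a model.*

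Exact finite descriptions are known in two neighbouring settings. Bertsimas and Popescu [4] give semidefinite programs for moment bounds on one asset at one date. Davis and Hobson [7] characterize consistent vanilla quotes at any number of dates by linear inequalities. Kahalé [15] treats forward-starting and other options by convex programming and concave envelopes, and [17] builds on his approach. The closest hardness result we know is that of Lam and Liu [16], who prove #P-hardness of an exact price bound when returns lie in date-dependent intervals.

Scheiderer [19] found the first convex semialgebraic sets with no semidefinite representation, and Fawzi [9] gave an elementary version of his argument. We use their idea of magnifying a sum-of-squares identity near a well-chosen point. However, our four-date market supplies only polynomials of degree four in two variables. By Hilbert's theorem, these are sums of squares whenever they are nonnegative on the plane. We therefore magnify at an *edge* of the parameter set, where fractional powers appear. We then exhibit a quartic, nonnegative on a half-plane, which is not a sum of squares even with fractional powers. Bodirsky, Kummer and Thom [6] use an obstruction that survives all fractional powers for the copositive cone.

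## 2. Some Concrete Markets

This section describes the markets behind Theorem 1.

### 2.1 A Forward-Starting Call

Take the pay-off $f=(X_2-X_1)^+$ of Miller's first example, with $C=[0,2]$, $x_0=1$ and the single quoted call $g=(X_1-1)^+$. Given $X_1=x$, the largest conditional value of $f$ is $x(2-x)/2$. The quote fixes $\mathbb E|X_1-1|=2c$, so Jensen's inequality gives

$$\overline p(c)=\tfrac12-2c^2,\qquad 0\le c\le\tfrac12, \tag{3}$$

with equality attained by $X_1=1\pm2c$.

### 2.2 A Four-Date Cliquet

Take $x_0=100$ and $C=[0,2000]$. Quote the vanilla calls of every integer strike in $C$ at every date. Let

$$f=-\sum_{k=1}^n\operatorname{dist}\big(X_k,R_k(X_{k-1})\big), \tag{4}$$

where $n=4$ and

$$\begin{aligned}R_1(s)&=\{0\}\cup[200,202],& R_2(s)&=[0.495s,\,0.5s]\cup\{1.5s\},\\ R_3(s)&=\{s-10,\,2s\},& R_4(s)&=\{s-30,\,2s\}.\end{aligned}$$

Each term of (4) is a portfolio of forward-starting calls, struck at the endpoints of the components of $R_k$ and at the midpoints of its gaps.

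Call a model *compliant* if $\mathbb Ef=0$. In such a model, the price either drops to zero at the first date and stays there, or moves to $X_1=2x$ with $x\in[100,101]$. In the second case, $X_2=3x$ or $X_2=y\in[0.99x,x]$. The martingale property determines all later transition probabilities. Table 1 lists the ranges of the nonzero prices.

| Date | Price | Lower branch | Upper branch |
|---|---|---|---|
| 2 | $s$ | $[99,101]$ | $[300,303]$ |
| 3 | $s-10$ | $[89,91]$ | $[290,293]$ |
| 3 | $2s$ | $[198,202]$ | $[600,606]$ |
| 4 | $s-40$ | $[59,61]$ | $[260,263]$ |
| 4 | $2s-30$ | $[168,172]$ | $[570,576]$ |
| 4 | $2s-20$ | $[178,182]$ | $[580,586]$ |
| 4 | $4s$ | $[396,404]$ | $[1200,1212]$ |

*Table 1. Prices in a compliant model, given $X_2=s>0$.*

At each date the ranges are disjoint. Quoted calls can therefore replicate any affine function on one range while paying nothing on the others or at zero. Given $X_2=s$, the events $X_3=2s$, $X_4=4s$ and $X_4=2s-20$ have probabilities

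$$\frac{10}{s+10},\qquad\frac{150}{(s+10)(s+15)},\qquad\frac{30s}{(s+10)(s+20)}.$$

Put $q(s)=(s+10)(s+15)(s+20)$. By partial fractions, these three functions together with $1$ and $s$ span all $\pi/q$ with $\deg\pi\le4$. This proves the following property.

**(R)** *For any polynomials $\pi_1,\pi_2$ of degree at most four, there is a portfolio $\psi$ of quoted calls such that, in every compliant model, $\mathbb E[\psi\mid X_1,X_2]$ equals $(\pi_1/q)(X_2)$ on the lower branch, $(\pi_2/q)(X_2)$ on the upper branch, and zero when $X_2=0$.*

### 2.3 A Five-Date Cliquet with Proportional Strikes

Keep $R_1$, $R_2$ and the integer strikes, and now take

$$R_3(s)=\{0.9s,1.1s\},\quad R_4(s)=\{0.7s,1.3s\},\quad R_5(s)=[0.01s,0.5s]\cup\{4s\}.$$

Subtract from (4) the vanilla pay-off $\operatorname{dist}(X_5,\{0,10\}\cup[230,2000])$.

In a compliant model with $X_2=s>0$, we have $X_4=\mu s\in[62,434]$, with $\mu$ uniform on $\{0.63,0.77,1.17,1.43\}$. The two penalties at the last date then force $X_5\in\{10,4\mu s\}$. The probability of ending at $4\mu s$ is

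$$\frac14\cdot\frac{\mu s-10}{4\mu s-10}.$$

The eight ranges of $4\mu s$ are more than $40$ apart, so quoted calls separate them. The four probabilities have distinct simple poles in $(0,4)$. Hence (R) holds again, with $q$ the monic cubic vanishing at three of these poles.

## 3. Proof of Main Results

The proof of part 3 of Theorem 1 has three steps:

1. An exact program writes the prices of certain static portfolios as sums of squares from one finite-dimensional space of semialgebraic functions.
2. Under magnification at an edge, these functions converge to polynomials with fractional powers.
3. The markets above produce a limit which is not a sum of squares of such polynomials.

We begin with duality and the positive results.

### 3.1 An Exact Program for Two Dates

The set $\mathcal Q$ is convex and weakly compact, so $\mathcal P=\{(\mathbb E^{\mathbb Q}g,\mathbb E^{\mathbb Q}f):\mathbb Q\in\mathcal Q\}$ is convex and compact. Thus $\overline p$ is concave and upper semicontinuous. The biconjugation theorem [18, Theorem 12.2] gives

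$$\overline p(c)=\inf_\lambda\{D(\lambda)+\lambda\cdot c\},\qquad D(\lambda):=\max_{\mathbb Q\in\mathcal Q}\mathbb E^{\mathbb Q}[f-\lambda\cdot g]. \tag{5}$$

**Proposition 1.** *Let $n=2$, and let $f$ and $g$ be affine on each cell of an arrangement of $\ell\ge1$ lines. Then there is an exact second-order cone program with $O(\ell^4)$ blocks.*

*Proof.* Put $h=f-\lambda\cdot g$, and let $\phi(x)$ be the value at $x$ of the concave envelope of $h(x,\cdot)$. As in [15, 17], $D(\lambda)$ is the concave envelope of $\phi$ at $x_0$: Jensen's inequality gives one direction and two-point transitions give the other. Since $x_0$ is interior, $v\ge D(\lambda)$ if and only if some $\Delta\in\mathbb R$ satisfies

$$v+\Delta(x-x_0)\ge\phi(x)\qquad\text{for all }x\in C.$$

A nontrivial two-point transition from $x$ remains available from nearby points, and $h(x,x)$ is continuous. So $\phi$ is lower semicontinuous, and it suffices to check this inequality outside a finite set.

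Add the diagonal and the sides of $C^2$ to the arrangement. Cut $C$ into $O(\ell^2)$ intervals at the abscissae of the crossings. Over the interior of one interval $[x_-,x_+]$, the value $\phi(x)$ is the largest chord value between two distinct lines $0\le a(x)\le x\le b(x)\le L$ of the arrangement. For each of these $O(\ell^2)$ pairs, we need

$$(b-a)\big(v+\Delta(x-x_0)\big)-(b-x)\,h(x,a)-(x-a)\,h(x,b)\ge0\quad\text{on }[x_-,x_+].$$

The left side is a polynomial in $x$ of degree at most two, with coefficients affine in $(v,\Delta,\lambda)$. By the Markov–Lukács theorem, it is nonnegative on the interval exactly when it equals

$$(1,x)\,S\,(1,x)^\top+\mu(x-x_-)(x_+-x)$$

for some $2\times2$ matrix $S\succeq0$ and some $\mu\ge0$. By (5), minimizing $v+\lambda\cdot c$ under these constraints returns $\overline p(c)$. ∎

### 3.2 From an Exact Program to a Factorization

The next lemma adapts the factorization theorem of Gouveia, Parrilo and Thomas [11], with a semialgebraic choice of factors as in [9, 19].

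**Lemma 1.** *Suppose that $f\le0$ and that the market has an exact semidefinite program. Let $(\mathbb Q_u)_{u\in U}$ be compliant models such that $u\mapsto\mathbb E^{\mathbb Q_u}g$ is semialgebraic. Then there is a semialgebraic map $u\mapsto B(u)\succeq0$ with the following property. If $\psi=v+\lambda\cdot g$ has strictly positive expectation in every compliant model, then some $A_\psi\succeq0$ satisfies*

$$\mathbb E^{\mathbb Q_u}\psi=\operatorname{tr}\big(A_\psi B(u)\big)\qquad\text{for all }u\in U.$$

*For a second-order cone program, $B$ has a fixed block diagonal form with blocks of order at most two.*

*Proof.* Add a nonnegative variable to $v(z)$, which preserves (2), and let $Z$ be the feasible set. Define the convex function

$$D'(\lambda)=\inf\{v(z):z\in Z,\ \lambda(z)=\lambda\}.$$

Taking $c=\mathbb E^{\mathbb Q}g$ in (2) shows that $D'\ge D$. By (2) and (5), the two functions have the same conjugate, so the closure of $D'$ is $D$. As $D$ is finite everywhere, $D'=D$ [18, Theorem 7.4]. Consequently every pair with $v>D(\lambda)$ equals $(v(z),\lambda(z))$ for some $z\in Z$.

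Restrict $z$ to the affine hull of $Z$, and remove from each block of $A$ its kernel at a relative interior point of $Z$. This kernel is annihilated by the block throughout the affine hull. Thus $Z$ is unchanged, no block grows, and the program is now strictly feasible. Append a constant $1\times1$ block equal to one.

Under strict feasibility, semidefinite duality [3] says that every affine function nonnegative on $Z$ has the form $\operatorname{tr}(A(z)B)$, where $B\succeq0$ has the block form of $A$. Since $\mathbb Q_u$ is compliant, this applies to give

$$v(z)+\lambda(z)\cdot\mathbb E^{\mathbb Q_u}g=\operatorname{tr}\big(A(z)B(u)\big).$$

The admissible pairs $(u,B)$ form a semialgebraic set, so $B(u)$ can be chosen semialgebraically [5].

Now let $\psi$ be as stated. On the compact part of $\mathcal P$ where $\mathbb E\psi\le0$, the value $\mathbb Ef$ is negative and bounded away from zero. Hence $t\,\mathbb E\psi>\mathbb Ef$ on all of $\mathcal P$ for some $t>0$. This means $tv>D(t\lambda)$, so $(tv,t\lambda)=(v(z),\lambda(z))$ for some $z\in Z$. Take $A_\psi=A(z)/t$. ∎

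### 3.3 Sums of Squares Near an Edge

A *fractional polynomial* is a finite sum $\sum c_{i\theta}\,\xi^iw^\theta$, with integers $i\ge0$ and rational $\theta$, defined for $\xi\in\mathbb R$ and $w>0$.

**Lemma 2.** *Let $W$ be a finite-dimensional space of semialgebraic functions on $I\times(0,1)$, where $I$ is an open interval. There is $x_*\in I$ with the following property. If $h_\nu\in W$, $\epsilon_\nu\downarrow0$, and the functions $h_\nu(x_*+\epsilon_\nu\xi,\epsilon_\nu w)$ are uniformly bounded on $[-1,1]\times(0,1]$, then a subsequence of them converges pointwise on $\mathbb R\times(0,\infty)$ to a fractional polynomial.*

*Proof.* We proceed in two steps. The first is the classical Puiseux theorem with a parameter.

1. Let $h$ be an element of a basis of $W$. It is continuous outside a semialgebraic set of dimension at most one, whose closure meets $\{t=0\}$ in finitely many points. It also satisfies $P(x,t,h(x,t))=0$ for a nonzero square-free polynomial $P$ [5].

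   The leading coefficient and the discriminant of $P$ in its last variable are each a power of $t$ times a polynomial which is not identically zero on $\{t=0\}$. Choose $x_*$ outside the finitely many exceptional points and zeros, for all basis elements at once.

   Over a small complex bidisc about $(x_*,0)$, with $\{t=0\}$ removed, the roots of $P$ form a finite unramified covering. They become single-valued after a substitution $t=r^N$. After multiplication by a power $r^e$ they are bounded, and so extend holomorphically across $r=0$. By continuity, $h$ agrees with one root on the real half-neighbourhood. Taking common $N$ and $e$, we find that the functions
   $$H(x,r)=r^eh(x,r^N),\qquad h\in W,$$
   extend analytically to a common neighbourhood of $(x_*,0)$.

2. Give $x-x_*$ weight $N$ and $r$ weight one. The germs $H$ form a finite-dimensional space. For some $m$, their Taylor coefficients of weight at most $m$ therefore determine them. Let $\|H\|$ be the largest absolute value of these coefficients. Put $\tau_\nu=\epsilon_\nu^{1/N}$ and
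   $$G_\nu(\xi,s)=\tau_\nu^{-e}H_\nu(x_*+\tau_\nu^N\xi,\tau_\nu s)=s^eh_\nu(x_*+\epsilon_\nu\xi,\epsilon_\nu s^N).$$
   Let $T_\nu$ be the Taylor part of $G_\nu$ of weight at most $m$. Its largest coefficient satisfies $\|T_\nu\|\ge\tau_\nu^{m-e}\|H_\nu\|$. On each bounded set, Taylor's theorem gives
   $$|G_\nu-T_\nu|=O\big(\tau_\nu^{m+1-e}\|H_\nu\|\big)=O\big(\tau_\nu\|T_\nu\|\big).$$
   Since $G_\nu$ is bounded on $[-1,1]\times(0,1]$, equivalence of norms shows that $\|T_\nu\|$ is bounded. Along a subsequence, $T_\nu$ and $G_\nu$ converge to a polynomial $T$. The required limit is $w^{-e/N}T(\xi,w^{1/N})$. ∎

**Lemma 3.** *The quartic*

$$M(\xi,w)=(\xi^2-1)^2+3(\xi^2-1)w+(9-3\xi)w^2+w^3$$

*is nonnegative for $w\ge0$, but is not a finite sum of squares of fractional polynomials.*

*Proof.* Nonnegativity for $\xi\le2$ and for $\xi\ge2$ follows, respectively, from

$$\begin{aligned}M&=\big(\xi^2-1+\tfrac32w\big)^2+w^2\big(\tfrac{27}4-3\xi+w\big)\\&=(\xi^2-1)^2+9w^2+w\big[(w-\tfrac32\xi)^2+\tfrac34\xi^2-3\big].\end{aligned}$$

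Let $h=\sum c_{i\theta}\xi^iw^\theta$ satisfy $h^2\le M$. Letting $w\downarrow0$ shows that every exponent $\theta$ which occurs is nonnegative. For fixed $(\xi,w)$, we have $M(R^3\xi,R^4w)=O(R^{12})$ as $R\to\infty$. Every term of $h$ therefore satisfies $3i+4\theta\le6$. In particular, the terms odd in $\xi$ have $i=1$ and $\theta\le3/4$, so

$$h(1,w)-h(-1,w)=2\sum_{\theta\le3/4}c_{1\theta}w^\theta.$$

On the other hand,

$$M(1,w)=6w^2+w^3,\qquad M(-1,w)=12w^2+w^3. \tag{6}$$

Thus $h(\pm1,w)=O(w)$ as $w\downarrow0$, which forces every $c_{1\theta}$ to vanish. So $h$ is even in $\xi$. A sum of squares of such functions is even in $\xi$, whereas (6) shows that $M$ is not. ∎

### 3.4 Proof of Theorem 1

A counterexample remains one when unused dates are appended. It is therefore enough to treat the smallest $n$ in each negative claim.

*Proof of part 1.* For $n=1$, the condition $v\ge D(\lambda)$ says that some function $v+\Delta(x-x_0)$ dominates $f-\lambda\cdot g$ at the kinks and the endpoints of $C$. By (5), this gives an exact linear program. The value of a linear program is piecewise affine in $c$ where it is finite, so (3) is a counterexample for $n=2$.

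*Proof of part 2.* Proposition 1 covers $n=2$. For $n=3$, use (4) with the successive sets

$$\{0\}\cup[300,303],\qquad\{s-10,2s\},\qquad\{s-30,2s\}.$$

This is the upper branch of Section 2.2, started one date earlier. For $s\in[300,303]$, let $\mathbb Q_s$ be the compliant model with $X_1\in\{0,s\}$.

Let $\pi$ be a quartic which is positive on $[300,303]$. The proof of (R) gives a portfolio with positive expectation in every compliant model, and with expectation $100\pi(s)/(sq(s))$ under $\mathbb Q_s$. Suppose an exact second-order cone program exists. Splitting the trace in Lemma 1 into blocks gives

$$\pi=\sum_i\gamma_i,\qquad 0\le\gamma_i\in W_i,$$

where the $W_i$ are finitely many fixed spaces of semialgebraic functions, each of dimension at most three.

Restrict to a compact subinterval on which all these functions are analytic. Choose an interior point $s_*$ at which the Wronskian of a basis of each nonzero restricted space does not vanish. No nonzero element of these spaces vanishes to order three at $s_*$.

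Take $\pi=(s-s_*)^4+\delta$ and let $\delta\downarrow0$. The $\gamma_i$ are bounded, so they converge along a subsequence. Their limits satisfy $0\le\gamma_i\le(s-s_*)^4$ and hence are zero. Yet they sum to $(s-s_*)^4$, a contradiction.

*Proof of part 3.* Consider the market of Section 2.2 or Section 2.3, and suppose it has an exact semidefinite program. We proceed in three steps.

1. Let $U=\{(x,y):100\le x\le101,\ 0.99x\le y\le x\}$. Let $V$ be the space of functions
   $$F(x,y)=\frac{\pi_1(y)}{q(y)}+\Big(2-\frac yx\Big)\frac{\pi_2(3x)}{q(3x)},\qquad\deg\pi_1,\deg\pi_2\le4.$$
   Given $F\in V$, let $\psi$ be the corresponding portfolio from (R).

   In a compliant model, the event $E=\{0<X_2\le101\}$ has positive probability. On $\{X_1=2x>0\}$, the martingale property reads
   $$x\,\mathbb Q(X_2=3x\mid X_1)=\mathbb E[(2x-X_2)1_E\mid X_1].$$
   It follows that $\mathbb E\psi=\mathbb E[F(X_1/2,X_2);E]$. This is positive whenever $F>0$ on $U$.

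   For $(x,y)\in U$, let $\mathbb Q_{x,y}$ be the compliant model with $X_1\in\{0,2x\}$ and $X_2\in\{0,y,3x\}$. Its call prices are semialgebraic in $(x,y)$, and $\mathbb Q_{x,y}(E)=50/(3x-y)$. Apply Lemma 1, and let $S(x,y)$ be the positive semidefinite square root of $(3x-y)B(x,y)/50$. Every $F\in V$ which is positive on $U$ then satisfies
   $$F=\operatorname{tr}(A_\psi S^2)=\sum_{j=1}^Jh_j^2,\qquad h_j\in W. \tag{7}$$
   Here the $h_j$ are the entries of $A_\psi^{1/2}S$, and $W$ is the span of the semialgebraic entries of $S$. Neither $W$ nor $J$ depends on $F$.

2. Choose $x_*\in(100,101)$ by Lemma 2, using the coordinates $x$ and $t=x-y$. The functions
   $$\alpha=\Big(2-\frac yx\Big)\frac{q(3x_*)}{q(3x)},\qquad\beta=\frac{q(x_*)}{q(y)},\qquad\gamma=\frac{x_*}x$$
   are continuous and positive on $U$, and equal one at $(x_*,x_*)$.

   The space $V$ contains $\alpha$ times any polynomial in $x$, and $\beta$ times any polynomial in $y$, of degree at most four. It also contains $1$, $y$, $2-y/x$ and $2x-y$. It therefore contains $x-y$ and $(x-y)/x$, and hence $\gamma\,(x-x_*)(x-y)$.

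   Write $\xi=(x-x_*)/\epsilon$, $\eta=(y-x_*)/\epsilon$ and $P(s)=s^3-9s^2-3s$. We have shown that
   $$F_\epsilon:=\alpha\big[(\xi^2-1)^2+P(\xi)\big]-\beta P(\eta)+18\gamma\,\xi(\xi-\eta)$$
   belongs to $V$. If $\alpha,\beta,\gamma$ are replaced by one, the right side expands to $M(\xi,\xi-\eta)$. Thus $F_\epsilon\to M(\xi,\xi-\eta)$ as $\epsilon\downarrow0$, uniformly on bounded subsets of $\{\eta\le\xi\}$.

3. On $U$ we have $\eta\le\xi$, so $-\eta^3\ge|\eta|^3-2|\xi|^3$. Hence there are constants $c_1,c_2>0$, independent of $\epsilon$, with
   $$F_\epsilon\ge c_1(\xi^4+|\eta|^3)-c_2(1+|\xi|^3+\eta^2).$$
   The right side is positive outside a fixed bounded set of $(\xi,\eta)$. On that set, $F_\epsilon$ converges uniformly to a nonnegative function. We can therefore choose $\epsilon_\nu,\delta_\nu\downarrow0$ such that $F_{\epsilon_\nu}+\delta_\nu>0$ on all of $U$.

   By (7), $F_{\epsilon_\nu}+\delta_\nu=\sum_{j\le J}h_{\nu j}^2$ with $h_{\nu j}\in W$. In the variables $\xi$ and $w=\xi-\eta$, each $h_{\nu j}$ is uniformly bounded on $[-1,1]\times(0,1]$. By Lemma 2, along a subsequence they all converge to fractional polynomials. The squares of these limits sum to $M$, contradicting Lemma 3. ∎

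### 3.5 Proof of Theorem 2

We reduce from quantified 3-SAT, which is PSPACE-complete [20]. The construction is a multiplicative version of a subset-sum game [10], with the usual encoding of equations by primes. We proceed in four steps.

1. *Equations.* Represent variables by signs. Add an outermost existential sign $s_0$, and read $s_i=s_0$ as "true". A clause holds exactly when its three literal signs and $-s_0$ are not all equal. Equivalently, the sum of these four signs can be cancelled by two new innermost existential signs.

   Give each occurrence of a sign its own innermost existential copy. Chain the copies to the original by equations $s-s'=0$, and discard unused signs. We obtain an equivalent quantified system of homogeneous equations $\sum_ia_{ji}s_i=0$ in signs $s_1,\dots,s_N$, numbered in the order of quantification. Each sign occurs in one, two or three equations, with coefficient $\pm1$.

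2. *The market.* Let $p_1<p_2<\cdots$ be the primes above $10N$, and put
   $$\omega_i=\prod_j\Big(\frac{p_j}{p_j-1}\Big)^{a_{ji}},\qquad\sigma_i=\frac{N+i}{N+i-1}.$$
   The numbers $p_j/(p_j-1)$ are multiplicatively independent, because the largest prime in a nontrivial product cannot cancel. Hence $\omega_i\ne1$, and the equations hold exactly when $\prod_i\omega_i^{s_i}=1$. Also $\prod_i\sigma_i=2$ and
   $$\max(\omega_i,\omega_i^{-1})\le1+\tfrac1{2N}<\sigma_i.$$

   Take $n=2N$, with the following allowed returns $X_k/X_{k-1}$.

   - If $s_i$ is universal, put $\tau_i=(\omega_i+\omega_i^{-1})/2$ and allow $\tau_i\omega_i^{\pm1}$ at date $2i-1$. These two returns $r,r'$ satisfy $1/r+1/r'=2$, so they lie on opposite sides of one.
   - If $s_i$ is existential, put $\tau_i=\max(\omega_i,\omega_i^{-1})$ and allow $0$ and $\tau_i\omega_i^{\pm1}$ at date $2i-1$. Both nonzero returns are at least one.
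   - At date $2i$, allow $0$ and $\sigma_i/\tau_i>1$.

   Let $f$ be the corresponding pay-off (4), minus $\operatorname{dist}(X_n,\{0,2\})$. All numerators and denominators are polynomially bounded. Any product of allowed returns from distinct dates is at most $2e^{1/2}<4$. A path of nonzero allowed returns records signs $s_i$ and ends at $2\prod_i\omega_i^{s_i}\ge1$.

   For part 2, quote the calls appearing in $f$. There are at most four per date. Price $(X_k-\kappa X_{k-1})^+$ at the average of $(1-\kappa/r)^+$ over the nonzero returns $r$ allowed at date $k$. These are the call prices of a mean-one law on the allowed returns. Price the terminal calls of strikes $1$ and $2$ at $1/2$ and $0$. Every model matching these quotes has $\mathbb Ef=0$.

3. *True formulas.* Follow a winning strategy. At each nonuniversal date, use the prescribed return $r\ge1$ with probability $1/r$, and otherwise drop to zero. At universal dates, use $r$ and $r'$ with probabilities $1/(2r)$ and $1/(2r')$. This model is compliant, so the bound with no quotes is zero.

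   Under the measure with density $X_n$, the price never drops to zero and the universal signs are independent and fair. Since the equations are homogeneous, reversing all signs in the strategy gives another winning strategy. In the equal mixture of the two resulting models, every sign is fair under the measure with density $X_n$. This mixture matches all the quotes.

4. *False formulas.* Take any model and put $\delta=-\mathbb Ef$. Let $r_k$ be the allowed return minimizing $e_k=|X_k-r_kX_{k-1}|$, with ties broken by a fixed rule. Fix a winning strategy for the universal player. Let $G_k$ be the event that $r_1,\dots,r_k$ are nonzero and that the universal signs they record follow this strategy. Put $m_k=\mathbb E[X_k;G_k]$, so that $m_0=1$.

   At a nonuniversal date, the martingale property gives $m_k\ge m_{k-1}-\delta$. At a universal date, let $r$ be the required return on $G_{k-1}$ and $r'$ the other one. Since $(1-r')/(r-r')=1/(2r)$, the martingale property gives
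   $$X_{k-1}\,\mathbb Q(r_k=r\mid\mathcal F_{k-1})\ge\frac{X_{k-1}}{2r}-\frac{\mathbb E[e_k\mid\mathcal F_{k-1}]}{|r-r'|}.$$
   Hence $m_k\ge m_{k-1}/2-N^{O(1)}\delta$. Iterating,
   $$4\,\mathbb Q(G_n)\ge m_n\ge2^{-N}-N^{O(1)}\delta.$$

   On $G_n$, the product $Y=\prod_kr_k$ is at least one and differs from two. Its denominator is at most $2^{O(N\log N)}$, and $|X_n-Y|\le4\sum_ke_k$. Therefore
   $$2^{-O(N\log N)}\,\mathbb Q(G_n)\le\mathbb E[\operatorname{dist}(Y,\{0,2\});G_n]\le4\delta.$$
   Together these estimates give $\delta\ge2^{-O(n\log n)}$, uniformly over models. No model matches the quotes. For large $n$, accuracy $2^{-n^2}$ also distinguishes the bound from zero. ∎

## 4. Discussion and Conclusion

The mesh in Miller's forward-starting example can be removed on a bounded price range, by passing from linear to second-order cone programming. Bid-ask spreads change only the objective of that program, to $v+\lambda^+\cdot\mathrm{Ask}-\lambda^-\cdot\mathrm{Bid}$. This improvement already fails for three dates. The reason is the known limitation of second-order cones on univariate quartics (see [8, 1]), which here arise from piecewise affine pay-offs alone.

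Forward-starting options have also been studied with full marginals, both analytically [14] and by discretization [2]. General numerical methods use sequences of linear programs [12] or, for several assets at one date, hierarchies of semidefinite programs [13]. Our results do not obstruct the convergence of such schemes. They show that no fixed level of a scheme of the form (2) is exact for the four-date market. Theorem 2 shows in addition that, unless $\mathrm P=\mathrm{PSPACE}$, no method reaches accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

We have not determined whether every three-date market has an exact semidefinite program. For vanilla and proportional calls alone, the four-date case is also open. Finally, the semidefinite counterexamples use forward-starting calls away from the money, and we make no claim about cliquets built only from at-the-money calls.
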